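# Counting the Switches in Mean Field Demand-Side Management

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of water heaters follows a consumption target by turning its members on and off, and every switch wears a device. We ask how many switches per heater a given target requires. For identical heaters with a common drain, the answer is governed by an explicit integral $J$ of the target and of the mean temperature it induces. The minimum over all randomized policies equals $J+O(V+V^{1/3}J^{2/3})$, where $V$ is one plus the total variation of the data. This gives the exact leading constant whenever $V=o(J)$, and a two-sided estimate for every target that keeps the mean temperature strictly inside the deadband. The upper bound comes from a policy that needs no communication between heaters. For independent random water withdrawals, we show that any policy can be replaced by one with the same mean consumption, nearly the same temperatures, and a switch count that exceeds the variation of that consumption by an amount independent of the time step.

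## 1 Introduction

Demand-side management uses the thermal inertia of domestic appliances as storage. Water heaters can consume earlier or later without inconvenience to their users, so an operator can steer their average consumption toward a target. The price is paid in ON/OFF switches.

Marin Moreno, Brégère, Gaillard and Oudjane (2023) formulate tracking as a mean field control problem and solve it with a mirror descent algorithm, MD-MFC. In their experiments an uncontrolled heater switches 3 times a day, and the computed policy switches 33 times. Starting the algorithm near the nominal policy lowers the count to 9.2 for the same target. They propose to search among tracking policies for one that switches less.

This raises a question: **what is the smallest number of switches with which a target can be tracked, and can it be read off the target?** The total variation of the target is an obvious lower bound, but it can be far too small. A constant target that holds the mean temperature near a comfort limit forces the heaters to cycle rapidly.

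**Contributions.** We answer the question for the differential equation underlying that model, with a drain common to all heaters. Section 2 states the problem, and Subsection 2.3 discusses earlier work. Section 3 introduces an explicit functional $J$, builds a policy whose cost is $J$ up to a remainder, and proves a matching lower bound for all policies. The constants are independent of the horizon, of the number of time steps and of how closely the target approaches the comfort limits. Subsection 3.3 treats random withdrawals, for which we obtain a bound of optimal order but no formula. Section 4 evaluates $J$ on examples, and Section 5 lists what remains open.

## 2 Setting and model

Step functions are right-continuous and have finitely many jumps. We write $\operatorname{Var}_I(u)$ for the sum of the absolute jumps of $u$ in the interior of $I$, and omit $I$ when it is the whole horizon. For a $\{0,1\}$-valued function, this is the number of switches.

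### 2.1 Controlled dynamics for one water heater

A heater has an operating state $m(t)\in\{0,1\}$ and a temperature $\theta(t)$, for $t\in[0,T]$. We use the equation of Marin Moreno et al. (2023, Appendix D.1), with unit maximal power:

$$\theta'=\sigma m-\rho(\theta-T_{\rm amb})-\tau f(t)(\theta-T_{\rm in}).\tag{1}$$

Outside Subsection 3.3, the drain $f\ge0$ is a deterministic step function shared by all heaters. A heater may switch at any time, and its temperature must stay in $[T_{\min},T_{\max}]$.

The average powers that would hold the temperature at the two limits are

$$\ell_-=\frac{\rho(T_{\min}-T_{\rm amb})+\tau f\,(T_{\min}-T_{\rm in})}{\sigma},\qquad \ell_+=\frac{\rho(T_{\max}-T_{\rm amb})+\tau f\,(T_{\max}-T_{\rm in})}{\sigma}.$$

We assume that $\ell_\pm(t)\in[\alpha,1-\alpha]$ for some $\alpha\in(0,1/2)$. Thus, inside the deadband, the water warms when the heater is ON and cools when it is OFF. The letter $C$ denotes constants that depend only on $\alpha$.

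### 2.2 Optimisation problem

Fix a step function $\gamma:[0,T]\to[0,1]$, the target, and an initial mean temperature $\theta_0$. Let $\bar\theta$ solve (1) with $\gamma$ in place of $m$ and $\bar\theta(0)=\theta_0$. By linearity, every population that tracks $\gamma$ has mean temperature $\bar\theta$. We assume that $T_{\min}<\bar\theta<T_{\max}$ on $[0,T]$. The corresponding weak inequalities are necessary for tracking.

**Definition 2.1 (Tracking policy).** A tracking policy is the law of a pair $(\theta(0),m)$, where $m$ is a $\{0,1\}$-valued step function, such that

$$\mathbb E\,\theta(0)=\theta_0,\qquad \mathbb E\,m(t)=\gamma(t)\ \text{ for } t<T,\qquad T_{\min}\le\theta\le T_{\max}\ \text{ almost surely}.$$

If $M$ heaters sample such a policy independently, their mean squared tracking error at time $t$ is $\gamma(t)(1-\gamma(t))/M$. We study

$$S^*:=\inf\{\mathbb E\operatorname{Var}(m):\ \text{tracking policies}\}.$$

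Our lower bounds allow any initial distribution with mean $\theta_0$. Our constructions start every heater at $\theta_0$ and end it at $\bar\theta(T)$. The results therefore also hold when these two conditions are imposed.

### 2.3 Literature discussion

**Load control.** The battery model of Hao et al. (2015) describes trackable targets after relaxing $m$ to $[0,1]$, so it does not count switches. Sanandaji et al. (2013) and Wang et al. (2020) add lockout times. Paccagnan et al. (2015) derive necessary conditions under bounded switching rates.

The closest lower bounds are those of Coffman et al. (2019), whose necessary conditions hold for every coordination algorithm. They constrain stored energy and switching separately, so a constant target can satisfy them with no switching at all. Our formula quantifies the interaction between the two.

On the constructive side, Tindemans et al. (2015) track exactly in expectation by contracting the temperature distribution toward a deadband limit. Our policy has the same qualitative behaviour. Halder et al. (2019) identify chattering along comfort limits and recover binary controls with a minimum switching period. Le Corre et al. (2025) optimise numerically under a cap on added switches. To our knowledge, matching bounds on $S^*$ have not been given before.

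**Rounding and mirror descent.** Sum-up rounding and its switch-limited variants approximate a relaxed control by a single binary control (Sager et al., 2012; Sager and Zeile, 2021). Here the binary controls must also average to the target at every instant. We borrow the wrap-around rule of McNaughton (1959) and the idea of rounding to a random vertex, as in Deville and Tillé (2004).

Entropic mirror descent with a small initialisation is known to favour sparse solutions; see Malitsky and Posch (2025). This suggests why initialisation matters for MD-MFC, but it does not determine $S^*$.

## 3 Main results: the switching cost of a target

### 3.1 Building a tracking policy

For $\gamma,\ell\in(0,1)$ with $\gamma\ne\ell$, let $\kappa=\kappa(\gamma,\ell)$ be the unique nonzero root of

$$\ell e^{(1-\gamma)\kappa}+(1-\ell)e^{-\gamma\kappa}=1.\tag{2}$$

This is the Lundberg equation of ruin theory for a Bernoulli variable. Define

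$$c(\gamma,\ell):=\frac{2(\gamma-\ell)}{\kappa(\gamma,\ell)},$$

with the limiting values $\kappa(\ell,\ell)=0$, $c(\ell,\ell)=\ell(1-\ell)$ and $c(0,\ell)=c(1,\ell)=0$. The functional of this paper is

$$\boxed{\,J:=\sigma\int_0^T\max\left\{\frac{c(\gamma,\ell_-)}{\bar\theta-T_{\min}},\ \frac{c(\gamma,\ell_+)}{T_{\max}-\bar\theta}\right\}dt.\,}\tag{3}$$

We first remove the dissipation. Put $w(t)=\exp\int_0^t(\rho+\tau f)$, use $s=\sigma\int_0^t w$ as the time variable, and set

$$y=w(\theta-\bar\theta),\qquad d_-=w(\bar\theta-T_{\min}),\qquad d_+=w(T_{\max}-\bar\theta).$$

With derivatives now taken in $s$, Equation (1) and the deadband become

$$y'=m-\gamma,\qquad d_-'=\gamma-\ell_-,\qquad d_+'=\ell_+-\gamma,\qquad -d_-\le y\le d_+.\tag{4}$$

Variations are unchanged, $\mathbb E\,y=0$, and

$$J=\int r\,ds,\qquad r=\max(r_-,r_+),\qquad r_\pm=c(\gamma,\ell_\pm)/d_\pm.$$

Replacing $(m,\gamma,\ell_\pm,d_\pm,y)$ by $(1-m,1-\gamma,1-\ell_\mp,d_\mp,-y)$ preserves (4). Since $c(1-\gamma,1-\ell)=c(\gamma,\ell)$, this symmetry exchanges the roles of the two limits.

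The basic policy treats an interval on which $\gamma$ and $\ell_\pm$ are constant. The heaters are placed on a circle, and those in a rotating arc of length $\gamma$ are ON. Tracking is then automatic. What has to be designed is the speed of rotation.

> **Algorithm 1: Rotation**
>
> **Input:** an interval $I=[s_0,s_1]$, constants $\gamma\in[0,1]$ and $\ell_\pm\in(0,1)$, and positive affine functions $d_\pm$ with the slopes in (4). Let $J_I=\int_I r$.
>
> 1. If $\gamma\in\{0,1\}$, return $m\equiv\gamma$.
> 2. Let $G:[0,J_I/2]\to I$ be the inverse of $s\mapsto\frac12\int_{s_0}^s r$. Extend it by $s_0$ on the left and by $s_1$ on the right.
> 3. Set $s(\phi)=\int_0^1G(\phi-x)\,dx$ for $0\le\phi\le J_I/2+1$.
> 4. Draw $U$ uniformly in $[0,1]$ and return $m(s(\phi))=\mathbf 1\{\operatorname{frac}(\phi+U)<\gamma\}$.

**Proposition 3.1.** *Start Algorithm 1 from $y(s_0)=0$. Then $\mathbb E\,m=\gamma$, every realisation satisfies $-d_-\le y\le d_+$ and $y(s_1)=0$, and $\mathbb E\operatorname{Var}_I(m)\le J_I+2$.*

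*Proof.* See Appendix A.2. ∎

The averaging in step 3 adds one turn. That turn spreads the temperatures at the start and brings them back together at the end, so runs of the algorithm can be concatenated.

### 3.2 The minimal number of switches

Let $V_0=1+\operatorname{Var}(\ell_-)+\operatorname{Var}(\ell_+)$ and $V=V_0+\operatorname{Var}(\gamma)$. The quantity $V_0$ does not depend on the target, and it equals 1 for a constant drain.

**Theorem 3.2.** *Under the assumptions of Section 2,*

$$|S^*-J|\le C\big(V+V^{1/3}J^{2/3}\big).$$

*Moreover, if $[0,T]$ splits into $N$ intervals on which $\gamma$ and $f$ are constant, then*

$$J-4N\le S^*\le J+3N.$$

For fixed $\alpha$, it follows that $S^*/J\to1$ whenever $V/J\to0$. A term of order $V$ is unavoidable. Indeed, Jensen's inequality gives $S^*\ge\operatorname{Var}(\gamma)$, and a rapidly oscillating target can have large variation and bounded $J$.

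**Corollary 3.3.** *Up to multiplicative constants depending only on $\alpha$,*

$$S^*+V_0\ \asymp\ V_0+\operatorname{Var}(\gamma)+\sigma\int_0^T\frac{\gamma(1-\gamma)}{\min(\bar\theta-T_{\min},\,T_{\max}-\bar\theta)}\,dt.$$

*Proof.* Theorem 3.2 and Young's inequality give $J/2-CV\le S^*\le2J+CV$. Since $V\le S^*+V_0$, we obtain $S^*+V_0\asymp V+J$. Finally, $c(\gamma,\ell)\asymp\gamma(1-\gamma)$ by Lemma A.1. ∎

The proof of Theorem 3.2 uses two further results. The first is a lower bound for each comfort limit.

**Proposition 3.4.** *For every tracking policy, every interval $I$ and either sign,*

$$\mathbb E\operatorname{Var}_I(m)\ge\int_I r_\pm\,ds-2-C\big(\operatorname{Var}_I(\gamma)+\operatorname{Var}_I(\ell_\pm)\big).$$

The proof, in Appendix A.3, assigns a bounded potential to each heater. Between switches the potential grows at mean rate at least $r_\pm$, and a switch lowers it by at most 1.

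The second result shares a consumption profile equally among heaters at a cost of two extra switches. It is proved in Appendix A.4.

**Lemma 3.5.** *Let $u:I\to[0,1]$ be a step function. There is a random $\{0,1\}$-valued step function $n$ such that $\mathbb E\,n=u$, $\int_I n=\int_I u$ almost surely, and $\mathbb E\operatorname{Var}_I(n)\le\operatorname{Var}_I(u)+2$.*

Appendix B deduces Theorem 3.2 by cutting the horizon into intervals on which the data vary little. On each one, Lemma 3.5 writes the target as a mixture of profiles with few steps, and Algorithm 1 tracks each step.

### 3.3 Random water withdrawals

Now take $f=0$ and fix grid times $t_1<\dots<t_N$. At $t_n$, independently with probability $q_n$, a withdrawal replaces $\theta$ by $\theta-\nu_n(\theta-T_{\rm in})$, where $0<\nu\le\nu_n\le1$. Let $Q=\sum_nq_n$ be the expected number of withdrawals.

A *grid policy* changes $m$ only at grid times. It uses past withdrawals and independent private randomness, which includes the initial state. Any policy for the Markov decision process of Marin Moreno et al. (2023) defines a grid policy, with the heater simulating the discretised state internally.

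Withdrawals can push the temperature below $T_{\min}$ under any control. We therefore measure comfort against the original temperature path.

**Theorem 3.6.** *Let $m$ be a grid policy with temperature $\theta$ and mean consumption $\gamma=\mathbb E\,m$. For every integer $K\ge1$ there is a non-anticipating $\{0,1\}$-valued control $\tilde m$, allowed to switch at any time, such that*

$$\mathbb E\,\tilde m=\gamma,\qquad \mathbb E\operatorname{Var}(\tilde m)\le\operatorname{Var}(\gamma)+3K,\qquad \sup_t|\tilde\theta-\theta|\le\frac{\sigma T}{K}\Big(2+Q+\frac1\nu\Big)\ \text{ a.s.}$$

*Here $\tilde\theta$ has the same initial value and the same withdrawals as $\theta$.*

*Proof.* See Appendix C. ∎

A temperature tolerance $h$ thus costs $O(1/h)$ switches beyond $\operatorname{Var}(\gamma)$, whichever algorithm produced $m$.

This order is optimal, uniformly over grids. Take no withdrawals, and let $m$ alternate at every step of a fine uniform grid, with a fair random initial mode. Start at the equilibrium temperature for power $1/2$. Then $\gamma\equiv1/2$, and $\theta$ stays within $h$ of its initial value. So $\tilde\theta$ stays in an interval of length $4h$. For small $h$ its speed there is bounded below, which forces $\Omega(1/h)$ switches.

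## 4 Examples

We evaluate (3) for a constant drain, writing $a=\rho+\tau f$.

**The nominal dynamics.** Consider the thermostat cycle, with period $P$, ON fraction $\gamma$ and uniformly distributed phase. Solving (1) over the two parts of the cycle gives

$$\ell_+=\ell_-e^{a(1-\gamma)P},\qquad 1-\ell_+=(1-\ell_-)e^{-a\gamma P}.$$

Hence $\kappa(\gamma,\ell_\mp)=\pm aP$. Stationarity gives $\sigma(\gamma-\ell_-)=a(\bar\theta-T_{\min})$ and $\sigma(\ell_+-\gamma)=a(T_{\max}-\bar\theta)$. Both limits therefore give the rate $2/P$, and $J=2T/P$ is exactly the nominal switch count.

**Holding the population hot.** Keeping $\bar\theta=T_{\max}-\delta$ gives $J\sim\sigma T\ell_+(1-\ell_+)/\delta$ as $\delta\to0$, although the target is constant.

For instance, take $\sigma=9.5\,^\circ$C per hour, $\rho=0.03$ per hour, $f=0$, $T_{\rm amb}=25\,^\circ$C and the deadband $[50,65]\,^\circ$C. For $\delta=1\,^\circ$C and one day, $J\approx24.8$. Propositions 3.1 and 3.4 place $S^*$ between 22 and 27. The thermostat averages fewer than 3 switches a day.

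**Emptying the store.** Apply a constant power $0<\gamma<\ell_-$ until $\bar\theta=T_{\min}+\delta$. Since $r_-=2d_-'/(\kappa d_-)$ and $\int r_+$ stays bounded,

$$S^*=\frac{2}{|\kappa(\gamma,\ell_-)|}\log\frac1\delta+O(1)\qquad(\delta\to0).$$

The target that continues until $\bar\theta=T_{\min}$ is admissible in the relaxed battery model. It cannot be tracked with a finite expected number of switches.

## 5 Future work

We do not know whether the remainder in Theorem 3.2 can be reduced to $O(V)$. Our upper bound does not cover a prescribed non-degenerate initial distribution, for which even feasibility requires further conditions. A formula for independent random withdrawals also remains open. In particular, our results do not decide whether 9.2 switches is close to optimal in the discretised experiment that motivated the question.

## References

- A. Coffman, N. Cammardella, P. Barooah, S. Meyn (2019). Aggregate capacity of TCLs with cycling constraints. arXiv:1909.11497.
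- J.-C. Deville, Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- A. Halder, X. Geng, F. Fontes, P. R. Kumar, L. Xie (2019). Optimal power consumption for demand response of thermostatically controlled loads. *Optim. Control Appl. Methods* 40. arXiv:1609.07229.
- H. Hao, B. Sanandaji, K. Poolla, T. Vincent (2015). Aggregate flexibility of thermostatically controlled loads. *IEEE Trans. Power Syst.* 30.
- T. Le Corre, J. Cardinal, A. Bušić (2025). Moment constrained optimal transport for thermostatically controlled loads. arXiv:2508.20059.
- Y. Malitsky, A. Posch (2025). Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias. arXiv:2505.02614.
- B. Marin Moreno, M. Brégère, P. Gaillard, N. Oudjane (2023). Reimagining demand-side management with mean field learning. arXiv:2302.08190.
- R. McNaughton (1959). Scheduling with deadlines and loss functions. *Management Sci.* 6.
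- D. Paccagnan, M. Kamgarpour, J. Lygeros (2015). On the range of feasible power trajectories for a population of thermostatically controlled loads. *IEEE CDC*.
- S. Sager, H. G. Bock, M. Diehl (2012). The integer approximation error in mixed-integer optimal control. *Math. Program.* 133.
- S. Sager, C. Zeile (2021). On mixed-integer optimal control with constrained total variation of the integer control. *Comput. Optim. Appl.* 78.
- B. Sanandaji, H. Hao, K. Poolla, T. Vincent (2013). Improved battery models of an aggregation of thermostatically controlled loads for frequency regulation. arXiv:1310.1693.
- V. Strassen (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- S. Tindemans, V. Trovato, G. Strbac (2015). Decentralized control of thermostatic loads for flexible demand response. *IEEE Trans. Control Syst. Technol.* 23.
- P. Wang, D. Wu, K. Kalsi (2020). Flexibility estimation and control of thermostatically controlled loads with lock time for regulation service. *IEEE Trans. Smart Grid* 11.

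## A Missing proofs

### A.1 Regularity of the cost

Set $\varepsilon=\gamma-\ell$ and

$$p=\ell e^{(1-\gamma)\kappa}=1-(1-\ell)e^{-\gamma\kappa},\qquad z=\frac{p-\ell}{\varepsilon},\qquad \lambda=\frac{c}{z-1},\qquad \hat c=\frac{c}{\gamma(1-\gamma)}.$$

**Lemma A.1.** *The functions $p,z,\lambda,\hat c$ extend smoothly to $[0,1]\times[\alpha,1-\alpha]$, and the last three are positive there. Near $\gamma=1$, we have $|\nabla p|\le C\sqrt{1-p}$.*

*Proof.* Let $\pi(k)=\ell e^k/(1-\ell+\ell e^k)$, so that $\pi(0)=\ell$ and $\pi'>0$. Since $\log(1-\ell+\ell e^\kappa)=\int_0^\kappa\pi$, the definition of $\kappa$ is equivalent to

$$\gamma=\int_0^1\pi(u\kappa)\,du.$$

The right side increases from 0 to 1 with positive derivative. Hence $\kappa$ is well defined and smooth on $(0,1)^2$, and $p=\pi(\kappa)$. Taylor's formula gives

$$c=2\int_0^1(1-u)\pi'(u\kappa)\,du,\qquad z=\frac{\int_0^1\pi'(u\kappa)\,du}{\int_0^1(1-u)\pi'(u\kappa)\,du}>1.$$

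This proves smoothness and positivity for $0<\gamma<1$.

Near $\gamma=1$, put $q=1-\gamma$ and $k=q\kappa$. Equation (2) reads

$$\ell e^k+b=1,\qquad b=1-p=(1-\ell)e^{-k(1-q)/q}.$$

Extended by zero to $q\le0$, the last expression is smooth in $(q,k,\ell)$ for $k>0$, and it vanishes to infinite order at $q=0$. The implicit function theorem gives a smooth solution $k(q,\ell)$ with $k(0,\ell)=\log(1/\ell)$. By uniqueness of the nonzero root, this solution equals $q\kappa$ for small $q>0$. Therefore

$$\hat c=\frac{2\varepsilon}{\gamma k},\qquad z=\frac{1-b-\ell}{\varepsilon},\qquad \lambda=\frac{2\varepsilon^2}{k(1-b/q)}$$

are smooth and positive up to $q=0$. Also $|\nabla b|\le Cq^{-2}b\le C\sqrt b$.

The map $(\gamma,\ell)\mapsto(1-\gamma,1-\ell)$ sends $p$ to $1-p$ and fixes $z,\lambda,\hat c$. This treats $\gamma=0$. ∎

### A.2 Proof of Proposition 3.1

The case $\gamma\in\{0,1\}$ is immediate. Otherwise let $g=G'$. It equals $2/r(G)$ on $(0,J_I/2)$ and vanishes outside. We have $s'(\phi)=\int_{\phi-1}^\phi g$, so $s(\cdot)$ is an increasing bijection from $[0,J_I/2+1]$ onto $I$.

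The variable $\operatorname{frac}(\phi+U)$ is uniform, so $\mathbb E\,m=\gamma$. There are on average two switches per unit of $\phi$, so $\mathbb E\operatorname{Var}_I(m)=J_I+2$.

The function $\chi(\psi)=\mathbf 1\{\operatorname{frac}(\psi+U)<\gamma\}-\gamma$ integrates to zero over every unit interval. By Fubini's theorem,

$$y(s(\phi))=\int_{-\infty}^{\phi}g(\beta)\int_\beta^{\min(\beta+1,\phi)}\chi\;d\beta=\int_0^1g(\phi-x)\int_{\phi-x}^{\phi}\chi\;dx.$$

This vanishes at $\phi=J_I/2+1$, so $y(s_1)=0$.

It remains to check the deadband. By symmetry it suffices to prove $y\ge-d_-$. Write $\ell=\ell_-$, with the corresponding $\varepsilon,\kappa,c$. A phase interval of length $x\le1$ has an ON part of length at least $(x-1+\gamma)_+$. Hence

$$\int_{\phi-x}^\phi\chi\ge-\Lambda(x),\qquad \Lambda(x):=\min\{\gamma x,(1-\gamma)(1-x)\}.$$

Fix $\phi$, and put $H(x)=d_-(G(\phi-x))$ and $\hat g(x)=g(\phi-x)$. Then $H'=-\varepsilon\hat g$, and $\hat g\le2H/c$ because $r\ge r_-$. Since $d_-$ is affine, $d_-(s(\phi))=\int_0^1H$. Thus

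$$(d_-+y)(s(\phi))\ge\int_0^1(H-\Lambda\hat g).\tag{5}$$

If $\varepsilon=0$, then $H$ is constant and $\int_0^1\Lambda=c/2$, so the right side is nonnegative. If $\varepsilon\neq0$, define

$$\omega(x)=\begin{cases}\ell\int_0^xe^{\kappa v}\,dv,&x\le1-\gamma,\\[2pt](1-\ell)\int_0^{1-x}e^{-\kappa v}\,dv,&x\ge1-\gamma.\end{cases}$$

Equation (2) says precisely that the two branches agree at $1-\gamma$. Moreover $\omega\ge0$, both $\omega$ and $\Lambda$ vanish at 0 and 1, and $\omega'-\kappa\omega=\Lambda'-\varepsilon$. Two integrations by parts give

$$\varepsilon\int_0^1(H-\Lambda\hat g)=\int_0^1(\varepsilon-\Lambda')H=\int_0^1\omega(\kappa H+H')=\varepsilon\int_0^1\omega\Big(\frac{2H}{c}-\hat g\Big).$$

Dividing by $\varepsilon$ shows that the right side of (5) is nonnegative. ∎

### A.3 Proof of Proposition 3.4

By symmetry we treat the lower limit, and write $\ell=\ell_-$ and $d=d_-$.

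**The potential.** For $m\in\{0,1\}$ and $\xi\ge0$, define

$$\Psi_m(\xi)=\lambda\int_{\min(\xi,z)}^{z}\frac{z-x}{|m-\ell-\varepsilon x|}\,dx,\qquad \Phi(0,\xi)=\Psi_0(\xi),\qquad \Phi(1,\xi)=1-\Psi_1(\xi).$$

For $0\le x<z$, the number $\ell+\varepsilon x$ lies in $(0,1)$, between $\ell$ and $p$.

We first check that $\Phi$ is $C$-Lipschitz in $(\gamma,\ell)$, uniformly in $\xi$. Away from $\gamma\in\{0,1\}$, this follows from Lemma A.1, because the denominators are bounded below. The same holds for $\Psi_0$ near $\gamma=1$.

For $\Psi_1$ near $\gamma=1$, we have $\varepsilon\ge\alpha/2$ and, with $b=1-p$,

$$\Psi_1(\xi)=\lambda\int_0^{(z-\xi)_+}\frac{v}{b+\varepsilon v}\,dv.$$

The integrand and its $\varepsilon$-derivative are bounded. Its $b$-derivative has absolute value at most $1/(\varepsilon(b+\varepsilon v))\le C/\sqrt{bv}$, whose integral is at most $C/\sqrt b$. This is compensated by $|\nabla b|\le C\sqrt b$. The case of $\gamma$ near 0 is symmetric.

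Next, for $0<\gamma<1$ and $\varepsilon\ne0$, the substitution $v=\ell+\varepsilon x$ gives

$$\begin{aligned}\Psi_0(0)+\Psi_1(0)&=\frac{\lambda}{\varepsilon^2}\int_\ell^p\frac{p-v}{v(1-v)}\,dv=\frac\lambda{\varepsilon^2}\Big(p\log\frac p\ell+(1-p)\log\frac{1-p}{1-\ell}\Big)\\&=\frac{\lambda\kappa(p-\gamma)}{\varepsilon^2}=2.\end{aligned}$$

The last step uses $p-\gamma=\varepsilon(z-1)$. By continuity, the sum equals 2 for all parameters. Since each $\Psi_m$ is nonnegative and nonincreasing, for fixed parameters we have:

- $|\Phi(1,\xi)-\Phi(0,\xi)|\le1$;
- all values of $\Phi$ lie in an interval of length $\max_m\Psi_m(0)\le2$.

**Along a trajectory.** Put $\xi=(d+y)/d$. Then $\xi\ge0$, $\mathbb E\,\xi=1$, and (4) gives $\xi'=(m-\ell-\varepsilon\xi)/d$. Between jumps of $m,\gamma,\ell$, we therefore have, almost everywhere,

$$\frac{\mathrm d}{\mathrm ds}\Phi(m,\xi)=\frac{\lambda(z-\xi)_+}{d}.$$

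A switch changes $\Phi$ by at most 1, and a parameter jump changes it by at most $C$ times the size of that jump. Its values at the two ends of $I$ differ by at most $2+C(\operatorname{Var}_I\gamma+\operatorname{Var}_I\ell)$. Hence

$$\int_I\frac{\lambda(z-\xi)_+}{d}\,ds\le\operatorname{Var}_I(m)+2+C(\operatorname{Var}_I\gamma+\operatorname{Var}_I\ell).$$

Take expectations and use $\lambda\,\mathbb E(z-\xi)_+\ge\lambda(z-1)=c$. ∎

### A.4 Proof of Lemma 3.5

Let $u_1,\dots,u_k$ be the values of $u$ on its maximal intervals of constancy, which we call plateaus. Identify $v\in[0,1]^k$ with a step function on the same intervals. Consider the polytope of those $v$ satisfying

$$\int_Iv=\int_Iu,\qquad (v_{i+1}-v_i)(u_{i+1}-u_i)\ge0\quad(i<k).$$

Total variation is linear on this polytope. Writing $u$ as the mean of a random vertex $v$, we get $\mathbb E\operatorname{Var}_I(v)=\operatorname{Var}_I(u)$.

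A vertex has at most one plateau with value in $(0,1)$. If it had two, we could raise one and lower the other while preserving the integral. Small perturbations of either sign would stay in the polytope, which is impossible at a vertex.

Set $n=v$ outside this fractional plateau. If the plateau is $[s_0,s_1)$ and has value $x$, set on it

$$n(s)=\mathbf 1\Big\{\operatorname{frac}\Big(\frac{s-s_0}{s_1-s_0}+U\Big)<x\Big\},$$

with an independent uniform $U$. This preserves the mean and the integral, and it creates at most two switches inside the plateau. The neighbouring values are 0 or 1, so at each end the expected absolute jump of $n$ equals that of $v$. ∎

## B Missing proofs: Theorem 3.2

We work in the variables of (4).

### B.1 Data with $N$ steps

Run Algorithm 1 on each step. Each junction adds at most one switch, so $S^*\le J+3N$.

On a step, $r_-\ge r_+$ is equivalent to the affine inequality $c(\gamma,\ell_-)d_+\ge c(\gamma,\ell_+)d_-$. The step therefore splits into at most two intervals, on each of which $r=r_-$ or $r=r_+$. Summing Proposition 3.4 over these intervals gives $S^*\ge J-4N$.

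### B.2 A partition of the horizon

Fix $0<\eta\le\alpha/6$.

**Lemma B.1.** *The horizon can be cut into $R\le C(\eta J+V/\eta^2)$ intervals $I=[s_0,s_1]$, on each of which*

$$\operatorname{Var}_I(\gamma)+\operatorname{Var}_I(\ell_-)+\operatorname{Var}_I(\ell_+)\le\eta^2,\tag{6}$$

$$d_\pm(s)\ge\eta L(s),\qquad L(s):=\min(s-s_0,\,s_1-s).\tag{7}$$

*Proof.* Scan the jumps in order, and cut at a jump whenever the variation accumulated since the last cut exceeds $\eta^2$. This gives at most $V/\eta^2$ intervals satisfying (6). Consider one of them, $I$.

Suppose that $\gamma$ takes a value outside $[\alpha/4,1-\alpha/4]$ on $I$. By (6), either $\gamma<\alpha/2$ throughout or $\gamma>1-\alpha/2$ throughout. Each $d_\pm$ is then positive and monotone, with $|d_\pm'|\ge\alpha/2$. This gives (7).

Otherwise, Lemma A.1 gives $1/\min(d_-,d_+)\le Cr$ on $I$. Cut $I$ into at most $1+C\eta J_I$ subintervals, on each of which

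$$\int\frac{ds}{\min(d_-,d_+)}\le\frac1{3\eta}.$$

Suppose that $d(s)<\eta L(s)$ at a point of one such subinterval, with $d\in\{d_-,d_+\}$. By (6), either $d'\ge-\eta^2$ throughout or $d'\le0$ throughout. So $d\le2\eta L(s)$ on an interval of length $L(s)$, to the left of $s$ in the first case and to its right in the second. Then $\int ds/d\ge1/(2\eta)$, a contradiction. ∎

On each interval of the partition, let $\bar d_\pm$ be the affine function that agrees with $d_\pm$ at the endpoints. By (6) and (7),

$$|d_\pm'-\bar d_\pm'|\le\eta^2,\qquad |d_\pm-\bar d_\pm|\le\eta^2L\le\eta d_\pm.\tag{8}$$

### B.3 Lower bound

On an interval of the partition, let $k_\pm$ be any one value of $\hat c(\gamma,\ell_\pm)$. By Lemma A.1, (6) and (8), $r_\pm$ is within a factor $e^{C\eta}$ of $\gamma(1-\gamma)k_\pm/\bar d_\pm$.

The inequality $k_-\bar d_+\ge k_+\bar d_-$ is affine in $s$. The interval thus splits into at most two parts, on each of which one fixed sign satisfies $r_\pm\ge(1-C\eta)r$. Summing Proposition 3.4 over all the parts gives

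$$S^*\ge(1-C\eta)J-4R-CV.\tag{9}$$

### B.4 Upper bound

Fix an interval $I$ of the partition. We construct a policy on $I$ with $y=0$ at both ends.

**Rounding the target.** Choose $\gamma_0$ such that the values of $\gamma$ on $I$ lie in $[\gamma_0,\gamma_0+\eta^2]\subset[0,1]$. The function $u=(\gamma-\gamma_0)/\eta^2$ has variation at most 1. Apply Lemma 3.5 to $u$, and put $\tilde\gamma=\gamma_0+\eta^2n$. Then

$$\mathbb E\,\tilde\gamma=\gamma,\qquad |\tilde\gamma-\gamma|\le\eta^2,\qquad \int_I\tilde\gamma=\int_I\gamma,$$

and $\tilde\gamma$ has at most four plateaus on average. The function $y_1(s)=\int_{s_0}^s(\tilde\gamma-\gamma)$ vanishes at both ends of $I$. By (7), $|y_1|\le\eta^2L\le\eta d_\pm$.

**Straightening the limits.** Put

$$\tilde d_\pm=(1-2\eta)\bar d_\pm,\qquad \tilde\ell_\pm=\tilde\gamma\pm\tilde d_\pm'.$$

By (8) and $|\bar d_\pm'|\le1$,

$$(1-3\eta)d_\pm\le\tilde d_\pm\le(1-\eta)d_\pm,\qquad |\tilde\ell_\pm-\ell_\pm|\le2\eta^2+2\eta\le3\eta\le\alpha/2.$$

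On each plateau of $\tilde\gamma$, the data $(\tilde\gamma,\tilde\ell_\pm,\tilde d_\pm)$ are therefore a valid input for Algorithm 1. Run it on every plateau with fresh randomness, and call the resulting control $m$.

By Proposition 3.1, $y_2=\int_{s_0}^s(m-\tilde\gamma)$ stays in $[-\tilde d_-,\tilde d_+]$ and vanishes at the ends of every plateau. Hence $y=y_1+y_2$ stays in $[-d_-,d_+]$ and vanishes at both ends of $I$. Also $\mathbb E\,m=\mathbb E\,\tilde\gamma=\gamma$.

**Counting the switches.** Given $\tilde\gamma$, the expected count is at most $\int_I\tilde r$ plus three per plateau, junctions included. Here $\tilde r=\max_\pm c(\tilde\gamma,\tilde\ell_\pm)/\tilde d_\pm$. Lemma A.1, applied with $\alpha/2$, gives

$$\tilde r\le(1+C\eta)\,\tilde\gamma(1-\tilde\gamma)\max_\pm\frac{\hat c(\gamma,\ell_\pm)}{d_\pm}.$$

By concavity, $\mathbb E[\tilde\gamma(1-\tilde\gamma)]\le\gamma(1-\gamma)$, so $\mathbb E\,\tilde r\le(1+C\eta)r$. Concatenating the $R$ intervals yields a tracking policy, and

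$$S^*\le(1+C\eta)J+12R.\tag{10}$$

Lemma B.1, (9) and (10) give $|S^*-J|\le C(\eta J+V/\eta^2)$. Choosing $\eta=\min\{\alpha/6,(V/J)^{1/3}\}$, with $\eta=\alpha/6$ if $J=0$, completes the proof. ∎

## C Missing proofs: Theorem 3.6

We use the following theorem of Strassen (1965). If integrable real random variables $A$ and $B$ have equal means and satisfy $\mathbb E(B-x)_+\le\mathbb E(A-x)_+$ for all $x$, then they admit a coupling with $\mathbb E[A\mid B]=B$.

**Construction.** Divide $[0,T]$ into $K$ windows of length $\Delta=T/K$, and fix a window $I$. Let $\mathcal F$ be generated by the private randomness of $m$ and by the withdrawals up to and including the start of $I$. Put

$$u(t)=\mathbb E[m(t)\mid\mathcal F],\qquad B=\int_Iu,\qquad A=\int_I\mathbf 1\{U<\gamma(t)\}\,dt,$$

where $U$ is uniform. Both $A$ and $B$ take values in $[0,\Delta]$ and have mean $\int_I\gamma$.

For $x\in[0,\Delta]$, choose $E\subset I$ of measure $x$ such that the values of $\gamma$ on $E$ are at least those on $I\setminus E$. Every superlevel set of $\gamma$ in $I$ either contains $E$ or is contained in it. Hence

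$$\mathbb E(A-x)_+=\int_{I\setminus E}\gamma=\mathbb E\int_{I\setminus E}u\ge\mathbb E(B-x)_+.$$

By Strassen's theorem, there is a joint law of $(U,B)$ under which $\mathbb E[A\mid B]=B$. Under this law, define $u_B(t)=\mathbb P(U<\gamma(t)\mid B)$. Then $\int_Iu_B=B$ and $\mathbb E\,u_B=\gamma$. Since $u_B(t)$ is a nondecreasing function of $\gamma(t)$, we also have $\mathbb E\operatorname{Var}_I(u_B)=\operatorname{Var}_I(\gamma)$.

At the start of $I$ the heater knows $B$. It draws $\tilde m$ on $I$ by applying Lemma 3.5 to $u_B$ with fresh randomness. This control is non-anticipating, has mean $\gamma$ and satisfies $\int_I\tilde m=B$. Counting the junctions between windows gives $\mathbb E\operatorname{Var}(\tilde m)\le\operatorname{Var}(\gamma)+3K$.

**Temperature error.** Let $B^0$ be the value of $\int_Im$ when no withdrawal occurs in the interior of $I$. It is $\mathcal F$-measurable, and

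$$|B-B^0|\le\Delta\sum_{t_n\in\operatorname{int}I}q_n.$$

This bounds $|\int_I(\tilde m-m)|$ on a window without an interior withdrawal. Any other window, or part of a window, contributes at most $\Delta$. If $D(s,t)$ is the number of withdrawals in $(s,t]$, it follows that

$$\Big|\int_s^t(\tilde m-m)\Big|\le\Delta\big(2+Q+D(s,t)\big).\tag{11}$$

Fix $t$. By linearity of the dynamics,

$$\tilde\theta(t)-\theta(t)=\sigma\int_0^tW(s)(\tilde m-m)(s)\,ds,\qquad W(s)=e^{-\rho(t-s)}\prod(1-\nu_n),$$

where the product runs over the withdrawals in $(s,t]$. The function $W$ is nondecreasing and right-continuous, with $W(t)=1$ and $0\le W(s)\le e^{-\nu D(s,t)}$.

For $v\in(0,1]$, let $s_v=\min\{s\in[0,t]:W(s)\ge v\}$. Then $D(s_v,t)\le\nu^{-1}\log(1/v)$. Writing $W(s)=\int_0^1\mathbf 1\{s\ge s_v\}\,dv$ and applying (11), we obtain

$$|\tilde\theta(t)-\theta(t)|\le\sigma\Delta\int_0^1\Big(2+Q+\frac{\log(1/v)}{\nu}\Big)dv=\frac{\sigma T}{K}\Big(2+Q+\frac1\nu\Big).\qquad∎$$
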